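# Breadth and Depth Determine Which Value Classes Are Learnable against an Arbitrary Opponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner repeatedly plays an unknown zero-sum game of at most $H$ moves, with or without chance, against an arbitrary opponent who also chooses the starting states. It knows only that the minimax action values belong to a given class $F$ of bounded functions; moves of known value are allowed. We show that it can secure the value on average, up to $\varepsilon$, in a number of episodes polynomial in $H$, $1/\varepsilon$ and the logarithm of the number of actions if and only if two dimensions of $F$, its breadth and its depth, are polynomially bounded. Nothing else is assumed about the transitions, and the sufficiency part covers ordinary Markovian decision problems. In deterministic games the greedy policy makes exactly the optimal worst-case number of mistakes, for every class. In deterministic games with a fixed number $K$ of equally spaced outcomes and values linear in $d$ features, the optimal number of mistakes of a deterministic learner is $(1+o(1))\,d^{K-1}/(K-1)!$.

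**Keywords.** *reinforcement learning, function approximation, dynamic games, minimax optimality*

## 1 Introduction

Game-playing programs do not keep a table of values. They choose an evaluation function from some class, and their designers hope that the class contains the true values. This hypothesis is called *realizability*. A basic question of reinforcement learning (RL) is which classes make realizability sufficient for learning to play well.

For finite tables, Szepesvári [22] showed that greedy real-time dynamic programming is eventually optimal under the minimax criterion. His motivation came from games too large to solve off-line, and he noted that the result fails when chance moves are evaluated by their expectation. With function approximation, realizability by a linear class suffices in deterministic systems without an opponent [25]. With random transitions the same class can require exponentially many samples [23, 24]. The general positive results therefore add conditions on the transitions, such as low Bellman rank or closure of the class under the Bellman operator [15, 17, 18].

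Here we answer the question, up to polynomial factors, for *every bounded class*, when the learner has to secure the minimax value *against an arbitrary opponent*. Two numbers decide it. The *breadth* counts how many members of the class can each be the sole optimist about some move. The *depth* is a Littlestone-type dimension. Our upper bound holds for stochastic games of any horizon and tolerates approximation errors. Our lower bounds use deterministic games with one move, and with many actions in the case of the breadth. So for every class, long horizons and chance add only a polynomial factor, and a change of scale, to the difficulty of one-step minimax problems. The linear class shows that the corresponding statement without an opponent is false.

Section 2 gives the definitions and the algorithm. Section 3 proves the characterization and the exact optimality of greedy play in deterministic games. Section 4 treats linear evaluation functions.

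## 2 Background

A *game* of horizon $H$ consists of

1. a countable set $X$ of states, some of which are terminal;
2. for each non-terminal $x$, a finite non-empty set $\mathcal A(x)$ of actions;
3. for each $a\in\mathcal A(x)$, a non-empty set $\mathcal T(x,a)$ of distributions of pairs $(c,y)\in[0,1]\times X$;
4. for each $a\in\mathcal A(x)$, a *label* $\phi(x,a)$ in a set $Z$, for example a feature vector.

The opponent begins each episode by choosing a non-terminal state. In state $x$ the learner sees the actions and their labels and chooses an action $a$. The opponent, who knows the game and the whole history, then chooses $p\in\mathcal T(x,a)$. The cost $c$ and the next state $y$ are drawn from $p$. Every play must reach a terminal state within $H$ moves. The minimax values are defined by backward induction: $v^*=0$ at terminal states, and
$$Q^*(x,a)=\sup_{p\in\mathcal T(x,a)}E_p\,[c+v^*(y)],\qquad v^*(x)=\min_{a\in\mathcal A(x)}Q^*(x,a).$$
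We assume that the costs are scaled so that $Q^*\le 1$.

The game is *deterministic* if every $p$ is a point mass. This is the episodic form of the minimax decision problems of [22]. If every $\mathcal T(x,a)$ has one element, the game is an ordinary Markovian decision problem (MDP) with the expected cost criterion.

The learner does not know $\mathcal T$. It is given a non-empty class $F\subseteq[0,1]^Z$. The game is *$\zeta$-realizable* if some $f^*\in F$ satisfies $|f^*(\phi(x,a))-Q^*(x,a)|\le\zeta$ for all $x,a$, and *realizable* if this holds with $\zeta=0$. To allow moves of known value, we assume that for every $u\in[0,1]$ there is a label at which all members of $F$ equal $u$. Adding such labels changes none of the dimensions below.

For a function $g$ on $Z$ let $v_g(x)=\min_a g(\phi(x,a))$, with $v_g=0$ at terminal states. If episode $t$ starts in $x_{t,1}$ and has total cost $C_t$, the *regret* is
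$$R_n=E\sum_{t=1}^n\big(C_t-v^*(x_{t,1})\big).$$
For MDPs this is the usual regret. In a deterministic game, episode $t$ is a *mistake* if $C_t>v^*(x_{t,1})$.

Functions $f_1,\dots,f_s$ form an *$\varepsilon$-star* if there are labels $z_1,\dots,z_s$ such that
$$f_j(z_i)>f_i(z_i)+\varepsilon\qquad\text{for all } j\ne i .$$
The *breadth* $b(\varepsilon)\ge1$ is the supremum of the sizes of the $\varepsilon$-stars in $F$. The values $f_j(z_i)$, $j\neq i$, need not be close to each other.

An *$\varepsilon$-tree* is a complete binary tree whose inner nodes carry pairs $(z,u)\in Z\times[0,1]$ and whose leaves carry members of $F$. The function $f$ at a leaf must satisfy $u\le f(z)\le u+\varepsilon$ at each node where its path turns left, and $f(z)\ge u+4\varepsilon$ at each node where it turns right. The *depth* $D(\varepsilon)$ is the supremum of the depths of such trees. Finally, $N(\varepsilon)$ is the least size of a subset of $F$ that approximates every member of $F$ uniformly within $\varepsilon$.

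Our algorithm is given in Table 1. It uses a finite set $\mathcal E$ of *experts*. Before each episode, expert $e$ announces a function $g_e:Z\to[0,1]$ determined by the past. If $F$ is finite, the experts can be its members. The learner is greedy with respect to a low quantile $U_h$ of the announced values. An expert is charged its Bellman residual only at the moves that it helped to recommend. The pool $G_h$ of experts grows during the episode, so that the estimate for the next move is nearly as optimistic as every expert charged for the present one.

> **0.** Given $n,H,b,\sigma,\xi,\lambda$, let $\eta=\sqrt{\lambda/(H^3bn)}$ and $\alpha_0=4H^2b\eta$. Let $\mu$ be uniform on $\mathcal E$.
>
> **repeat** for $n$ episodes {
>
> **1.** Receive the functions $g_e$ and observe $x_1$. Then draw $\alpha'$ uniformly from $(0,1)$. Put $\alpha=\max(\alpha',\alpha_0)$ and $\delta=\alpha/(2Hb)$.
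>
> **2.** Let $G_H=\mathcal E$. For $h=H,\dots,1$ define
> $$U_h(z)=\min\{u:\ \mu\{e\in G_h: g_e(z)\le u\}\ge\delta\},$$
> $$G_{h-1}=\{e\in G_h:\ g_e(z)\ge U_h(z)-\sigma\ \text{ for all } z\in Z\}.$$
>
> **3.** At move $h$ choose $a_h$ minimizing $U_h(\phi(x_h,\cdot))$ and observe $c_h,x_{h+1}$. Put $z_h=\phi(x_h,a_h)$ and $W_h=\{e\in G_h: g_e(z_h)\le U_h(z_h)\}$.
>
> **4.** At the end of the episode compute
> $$\ell(e)=v_{g_e}(x_1)+\sum_h\frac{\mathbf 1\{e\in W_h\}}{\mu(W_h)}\big(c_h+v_{g_e}(x_{h+1})-g_e(z_h)-2\xi\big).$$
>
> **5.** Multiply $\mu(e)$ by $\exp(-\eta\ell(e))$ and normalize.
>
> }

**Table 1.** Greedy play with layered quantiles.

## 3 Results

**Theorem 1 (Characterization Theorem).** *Let $F\subseteq[0,1]^Z$ be a class as in Section 2, let $0<\varepsilon\le1$ and $\zeta\ge0$, and let $n,H,A$ be positive integers.*

*(i) Suppose that $b=b(\varepsilon)$ and*
$$\lambda=1+\min\{\ln N(\varepsilon),\ D(\varepsilon)\ln(20nHAb/\varepsilon)\}$$
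*are finite. Then there is a learner, depending only on $F$ and the above parameters, such that*
$$R_n\le 9\ln(2n)\sqrt{H^3b\lambda n}+Hn(21\varepsilon+3\zeta)$$
*against every opponent, in every $\zeta$-realizable game of horizon $H$ with at most $A$ actions per state. With $\lambda=1+\ln N(\varepsilon)$ no bound on the number of actions is needed.*

*(ii) Fix any learner, possibly randomized. If $n\le D(\varepsilon)$, some opponent forces $R_n\ge\varepsilon n/2$ in a realizable deterministic game of horizon 1 with two actions per state. If $n\le\varepsilon b(\varepsilon)/4$, some opponent forces $R_n\ge\varepsilon n/4$ in a realizable deterministic game of horizon 1 with one starting state and $2n$ actions.*

Call a sequence of classes $F_k$ *polynomially learnable* if for all $k,H,A\ge2$ and $\varepsilon$, some learner achieves $R_n\le\varepsilon n$ in all realizable games of horizon $H$ with at most $A$ actions per state, for some $n$ bounded by a polynomial in $k,H,1/\varepsilon$ and $\ln A$.

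**Corollary 2.** *The classes $F_k$ are polynomially learnable if and only if their breadths $b(\varepsilon)$ and depths $D(\varepsilon)$ are bounded by a polynomial in $k$ and $1/\varepsilon$.*

*Proof.* For sufficiency use (i) at scale $\varepsilon/(42H)$. For necessity, suppose that $R_n\le\varepsilon n/5$ is achieved in one-move games with $n=n(A)\le P\cdot(\ln A)^r$, where $P$ is polynomial in $k$ and $1/\varepsilon$. By (ii), $D(\varepsilon)<n(2)$. Also by (ii), every integer $A$ with $2\le A\le\varepsilon b(\varepsilon)/2$ satisfies $A<2n(A)\le 2P(\ln A)^r$. This gives $A=O_r(P^2)$, which bounds $b(\varepsilon)$. ∎

We prove the theorem in four steps. We first show that Step 2 of the algorithm discards little weight, and then bound the regret for abstract experts. Next we construct the experts, and last we give the lower bounds.

**Lemma 3.** *Let $G$ be a finite set of experts with positive weights $\mu$, whose functions contain no $\sigma$-star of size $b+1$. Call $e\in G$ exposed if there is a label $z_e$ with*
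$$\mu\{e'\in G:\ g_{e'}(z_e)\le g_e(z_e)+\sigma\}<\delta .$$
*Then the exposed experts have total weight less than $2b\delta$.*

*Proof.* For exposed $e,e'$, draw an arrow $e\to e'$ if $g_{e'}(z_e)\le g_e(z_e)+\sigma$. In particular $e\to e$. For every non-empty set $S$ of exposed experts,
$$\sum_{e'\in S}\mu(e')\,\mu\{e\in S:e\to e'\}=\sum_{e\in S}\mu(e)\,\mu\{e'\in S:e\to e'\}<\delta\mu(S).$$
Hence $S$ has a member whose in-neighbours in $S$ weigh less than $\delta$. Select it, and delete its in-neighbours and out-neighbours from $S$. This removes weight less than $2\delta$. Start with all exposed experts and repeat until none is left. No arrow joins two different selected experts, so their functions form a $\sigma$-star. There are therefore at most $b$ selections. ∎

**Lemma 4.** *Suppose that the functions announced in an episode never contain a $\sigma$-star of size $b+1$. Suppose also that there are functions $g^*_1,\dots,g^*_n$, with $g_t^*$ determined by the game and the history before episode $t$, such that on every trajectory*

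*(a) some expert announces $g^*_t$ in every episode $t$;*

*(b) in all but at most $D$ episodes, $|g_t^*(\phi(x,a))-Q^*(x,a)|\le\xi$ for all states $x$ visited in that episode and all $a\in\mathcal A(x)$.*

*If $\lambda\ge1+D+\ln|\mathcal E|$, $\alpha_0\le 1$ and $\xi\le1/2$, then the algorithm of Table 1 satisfies*
$$R_n\le9\ln(2n)\sqrt{H^3b\lambda n}+Hn(\sigma+3\xi).$$
*If $\alpha_0>1$ or $\xi>1/2$, every learner satisfies this bound.*

*Proof.* Put $B=\sqrt{H^3b\lambda n}$ and note that $\alpha_0=4\sqrt{Hb\lambda/n}$. We always have $R_n\le Hn$, and $\alpha_0>1$ implies $Hn\le4B$. This proves the last assertion.

*The layers.* An expert in $G_h\setminus G_{h-1}$ has $g_e(z)+\sigma<U_h(z)$ for some $z$, so it is exposed in $G_h$. By Lemma 3,
$$\mu(G_h\setminus G_{h-1})<2b\delta=\alpha/H.$$
Downward induction gives $\mu(G_h)\ge h/H\ge\delta$ for $h\ge1$, so the quantiles exist. Moreover,
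$$\mu(\mathcal E\setminus G_0)<\alpha,\qquad \mu(W_h)\ge\delta. \tag{1}$$

*The average loss.* Write $\langle\mu,\ell\rangle=\sum_e\mu(e)\ell(e)$. Let $e\in W_h$. By the greedy choice,
$$g_e(z_h)\le U_h(z_h)=v_{U_h}(x_h).$$
If move $h$ is not the last one, then $e\in G_h$ gives $v_{g_e}(x_{h+1})\ge v_{U_{h+1}}(x_{h+1})-\sigma$. If it is the last one, then $v_{g_e}(x_{h+1})=0$. Averaging over $W_h$ and summing over $h$, we obtain for the total cost $C$ of the episode
$$\langle\mu,\ell\rangle\ \ge\ C+\sum_e\mu(e)v_{g_e}(x_1)-v_{U_1}(x_1)-(H-1)\sigma-2H\xi. \tag{2}$$

Let $q(s)=\min\{u:\mu\{e:v_{g_e}(x_1)\le u\}\ge s\}$. By (1), some $e\in G_0$ has $v_{g_e}(x_1)\le q(\alpha)$. Thus $v_{U_1}(x_1)\le q(\alpha)+\sigma$. Given the past and $x_1$, the mean of $q(\alpha)$ is at most
$$\alpha_0+\int_0^1q(s)\,ds=\alpha_0+\sum_e\mu(e)v_{g_e}(x_1).$$
Substituting into (2), and indexing by the episode, we get
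$$E\langle\mu_t,\ell_t\rangle\ge E\,C_t-\alpha_0-H\sigma-2H\xi. \tag{3}$$

*The loss of the accurate expert.* Let $e^*$ be the expert in (a). Its identity may depend on the future. However, membership in $W_h$ depends on an expert only through its announced function. So the weight $w_h=\mathbf 1\{e^*\in W_h\}/\mu(W_h)$ is determined before the outcome of move $h$ is drawn. It satisfies $0\le w_h\le1/\delta\le1/(2H\eta)$.

Let $\chi_t$ be the indicator that episode $t$ is an exception in (b). Since $g_t^*$ and $Q^*$ take values in $[0,1]$, on every trajectory
$$\ell_t(e^*)\le v^*(x_{t,1})+\xi+\sum_hw_h\big(c_h+v^*(x_{h+1})-Q^*(x_h,a_h)\big)+\chi_t\Big(1+\frac1\eta\Big).$$
Whatever the opponent chooses, each term of the sum has non-positive conditional mean. Hence
$$E\sum_t\ell_t(e^*)\le E\sum_tv^*(x_{t,1})+n\xi+\min(D,n)+D/\eta. \tag{4}$$

*The comparison.* The residuals in Step 4 have absolute value at most 2, so $\eta\ell\ge-2H\eta/\delta\ge-1$. Apply the inequality $e^{-s}\le1-s+s^2$, valid for $s\ge-1$, to the normalizing constants in Step 5. On every trajectory and for every expert $e$, this gives the usual bound for exponential weights:
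$$\sum_t\langle\mu_t,\ell_t\rangle-\sum_t\ell_t(e)\le\frac{\ln|\mathcal E|}{\eta}+\eta\sum_t\langle\mu_t,\ell_t^2\rangle. \tag{5}$$
By the triangle inequality in $L^2(\mu)$,
$$\langle\mu,\ell^2\rangle\le\big(1+2H/\sqrt\delta\big)^2\le 9H^2/\delta=18H^3b/\alpha .$$
Since $\alpha_0\ge4/\sqrt n$, we have $E[1/\alpha]=1+\ln(1/\alpha_0)\le\frac12\ln n$. Combining (3), (4) and (5),
$$R_n\le\frac{D+\ln|\mathcal E|}{\eta}+\min(D,n)+n\alpha_0+9\eta H^3bn\ln n+Hn(\sigma+3\xi).$$
The first four terms are at most $B$, $B$, $4B$ and $9B\ln n$, respectively, and $6\le9\ln2$. ∎

*Proof of Theorem 1(i).* For $\lambda=1+\ln N(\varepsilon)$, let each expert announce one fixed member of an $\varepsilon$-net of $F$. Lemma 4 applies with $D=0$, $\sigma=\varepsilon$ and $\xi=\zeta+\varepsilon$.

For the other value of $\lambda$ we need experts that follow $f^*$ without increasing the breadth. Let $D=D(\varepsilon)$. For $V\subseteq F$ let $D[V]$ be the largest depth of an $\varepsilon$-tree with leaves in $V$, with $D[\emptyset]=-1$. Put
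$$V_{z,j}=\{f\in V:\lfloor f(z)/\varepsilon\rfloor=j\},\qquad 0\le j\le 1/\varepsilon .$$
For non-empty $V$ let $g_V(z)=j\varepsilon$, where $j$ is the least maximizer of $D[V_{z,j}]$. Then
$$f\in V,\quad |f(z)-g_V(z)|>4\varepsilon\quad\Longrightarrow\quad D[V_{z,\lfloor f(z)/\varepsilon\rfloor}]<D[V]. \tag{6}$$
Indeed, otherwise two sets $V_{z,i}$ and $V_{z,i'}$ with $i'\ge i+4$ would both have depth $D[V]$. Joining their trees under the root $(z,i\varepsilon)$ would give a deeper tree in $V$.

Call a non-empty $V$ *regular* if on every set of at most $b+1$ labels some member of $V$ is within $4\varepsilon$ of $g_V$. If a non-empty $V$ is not regular, fix a list $Y(V)$ of at most $b+1$ labels witnessing this. For all other $V$ let $Y(V)$ be empty.

An expert is a list of at most $D$ instructions $(t,i,j)$, with $1\le t\le n$, $1\le i\le b+1+HA$ and $0\le j\le1/\varepsilon$. It keeps a set $V$, initially $F$. Before episode $t$ it carries out, in order, the instructions with first entry $t$. To carry out $(t,i,j)$, it lists $Y(V)$ followed by the labels of all actions in the states visited in episode $t-1$. If this list has an $i$th entry $z$, it replaces $V$ by $V_{z,j}$. After these instructions it announces $g_V$ if $V$ is regular, and a fixed member of $F$ otherwise.

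There are at most $6nHAb/\varepsilon$ instructions. So $|\mathcal E|\le(7nHAb/\varepsilon)^D$, and
$$D+\ln|\mathcal E|\le D\ln(20nHAb/\varepsilon).$$

Suppose that $b+1$ announced functions formed a $9\varepsilon$-star. Replace each of them by a member of $F$ within $4\varepsilon$ of it on the $b+1$ labels of the star. The result would be an $\varepsilon$-star of size $b+1$ in $F$, which is impossible. We may therefore take $\sigma=9\varepsilon$.

It remains to define $g^*_t$. Start with $V=F$, and say that we *correct at $z$* when we replace $V$ by $V_{z,\lfloor f^*(z)/\varepsilon\rfloor}$. Before episode $t$ do the following.

1. If $|g_V-f^*|>4\varepsilon$ at some label seen in episode $t-1$, correct at the first such label.
2. While $V$ is not regular, correct at the first label of $Y(V)$ where $|g_V-f^*|>4\varepsilon$. Such a label exists because $f^*\in V$.
3. Put $g^*_t=g_V$.

Corrections keep $f^*$ in $V$ and lower $D[V]$ by (6). So there are at most $D$ of them, and on every trajectory they are the instructions of some expert. This is condition (a). Every episode in which a label with $|g_t^*-f^*|>4\varepsilon$ is seen permits a further correction, so there are at most $D$ such episodes. This is condition (b) with $\xi=\zeta+4\varepsilon$. Lemma 4 now gives the claim. ∎

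*Proof of Theorem 1(ii).* We use deterministic one-move games of the following kind. Given $f\in F$, an action with label $z$ lets the opponent charge any cost in $[0,f(z)]$. Such a game is realizable with $f^*=f$. Its states and labels will not depend on $f$. We choose $f$ at random and bound the average regret, so some fixed $f$ attains the bound.

Let $n\le D(\varepsilon)$. Take $f$ from a uniformly random leaf of an $\varepsilon$-tree of depth $n$. Episode $t$ starts at the $t$th node $(z,u)$ on the path to this leaf. One action has label $z$, and the other has the known value and cost $u+2\varepsilon$. For the first action the opponent charges $u$ if the path turns left and $u+4\varepsilon$ if it turns right.

If the path turns left, the regrets of the two actions are at least $-\varepsilon$ and $\varepsilon$. If it turns right, they are $2\varepsilon$ and $0$. The turn is uniform and independent of what the learner has seen. Each action therefore has mean regret at least $\varepsilon/2$.

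Now let $n\le\varepsilon b(\varepsilon)/4$, and take an $\varepsilon$-star of size at least $4n/\varepsilon$. The numbers $f_i(z_i)$ lie in $[0,1-\varepsilon)$, which is covered by at most $2/\varepsilon$ intervals $[u,u+\varepsilon/2)$ with $u\ge0$. Keep $2n$ indices for which these numbers lie in the same interval. For distinct kept indices, $f_i(z_j)>u+\varepsilon$.

Use one state whose actions have the kept labels, and let $f=f_i$ with $i$ uniform. The opponent charges $v^*=f_i(z_i)$ for action $i$ and $u+\varepsilon$ for every other action. Until the learner chooses $i$, its observations do not depend on $i$. So with probability at least $1/2$ it never chooses $i$, and then it loses at least $\varepsilon/2$ in each episode. No episode has negative regret. ∎

Part (i) also holds for simultaneous moves, if the joint actions carry the labels and are observed. Then $v_g(x)$ is the value of a matrix game, $A$ counts joint actions, and the learner uses an optimal mixed strategy for $U_h$. The only change in the proof is that $U_h(z_h)=v_{U_h}(x_h)$ becomes the inequality $\le$ in conditional mean, which suffices for (3).

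Several large classes have small breadth. The following bounds apply, in particular, to MDPs with arbitrary transitions.

- *Aggregation.* If $Z$ consists of $k$ cells, the labels of a star are distinct, so $b\le k$. This case was known to be learnable in MDPs [5, 17].
- *Min-plus combinations.* Let $f_\theta(z)=\min_{i\le d}(\theta_i+\psi_i(z))$, truncated to $[0,1]$, with known $\psi_i$ and $\theta\in[0,1]^d$. Each member of a star is the unique minimizer of some coordinate of $\theta$, so $b\le d$. Also $N(\varepsilon)\le(1+1/\varepsilon)^d$. Under realizability the regret is $O(d\sqrt{H^3n})$ up to logarithms.
- *Monotone values.* Let $Z$ be a union of $k$ chains of length $S$, and let $F$ consist of the functions that are non-decreasing on each chain. If two labels $z_i\le z_j$ of a star lie on one chain, then $f_i(z_i)+\varepsilon<f_j(z_i)\le f_j(z_j)$. So $b(\varepsilon)\le k(1+1/\varepsilon)$. Rounding gives $\ln N(\varepsilon)\le(k/\varepsilon)\ln(S+1)$. The number of episodes needed is thus polylogarithmic in $S$.

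In deterministic games one can ask for finitely many mistakes over an infinite sequence of episodes. Here the conclusion of [22] takes an exact form. The *greedy learner* keeps a set $V$, initially $F$, and the estimate $U(z)=\min_{f\in V}f(z)$. It always chooses an action minimizing $U$. After a move with label $z$ and outcome $(c,y)$, it deletes from $V$ every $f$ with $f(z)<c+v_U(y)$.

Define the *height* of $F$ as the supremum of the $m$ for which there are $f_0,\dots,f_m\in F$ and labels $z_0,\dots,z_{m-1}$ with
$$f_i(z_i)<f_j(z_i)\qquad\text{for all } i<j. \tag{7}$$
If the height is finite, then $F$ takes finitely many values at each label, so the minimum defining $U$ exists.

**Theorem 5 (Optimality of greedy play).** *If $F$ has finite height $m$, the greedy learner makes at most $m$ mistakes in every realizable deterministic game, against every opponent. Conversely, for every $F$ and every learner, possibly randomized, the supremum of the expected number of mistakes over such games and opponents is at least the height. Games of horizon 1 with two actions suffice for this, with the starting states chosen by the opponent.*

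*Proof.* While $f^*\in V$, every observed move satisfies $f^*(z)\ge c+v^*(y)\ge c+v_U(y)$. So $f^*$ is never deleted. Call a move a *surprise* if $c+v_U(y)>U(z)$. In an episode without surprises $V$ does not change, and telescoping gives $C\le v_U(x_1)\le v^*(x_1)$. Thus every mistake contains a surprise.

Given $r$ surprises at labels $z_0,\dots,z_{r-1}$, let $f_i$ attain $U(z_i)$ just before the corresponding surprise, and let $f_r=f^*$. Every function surviving that surprise exceeds $f_i(z_i)$ at $z_i$. So (7) holds, and $r\le m$.

For the converse take a sequence satisfying (7) with $m\ge1$. Put $u_i=\min_{j>i}f_j(z_i)$ and choose $s_i$ with $f_i(z_i)<s_i<u_i$. State $x_i$ has a *risky* action with label $z_i$ and a *safe* action of known value and cost $s_i$. For $0\le j\le m$, let game $j$ be the one-move game for $f_j$ described in the proof of Theorem 1(ii).

In game $j$, after $r$ risky moves, the opponent starts each episode at $x_i$ with $i=\min(r,j,m-1)$. He charges $u_i$ for the risky action if $i<j$, and $f_j(z_j)$ if $i=j$.

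Suppose that in game $m$ the learner makes exactly $j<m$ risky moves in total with positive probability. Games $j$ and $m$ are indistinguishable before risky move number $j+1$, so the same event has positive probability in game $j$. On this event the learner pays $s_j>v^*(x_j)$ infinitely often, and its expected number of mistakes is infinite.

Otherwise, in game $m$ the learner almost surely makes at least $m$ risky moves. Each of the first $m$ costs $u_i>s_i\ge v^*(x_i)$ and is a mistake. ∎

The closest earlier result is that of Wen and Van Roy [25] for deterministic systems without an opponent. They bound the mistakes of optimistic constraint propagation by the eluder dimension [21]. Our greedy learner keeps one side of their constraints, and for tables it is Heger's minimax Q-learning [13]. The height is a one-sided eluder dimension, and the lower bound of Theorem 5 is an apple-tasting argument [14]. Likewise, the breadth, whose name comes from lattice theory, is a one-sided form of the star number [10, 12]. The depth is a variant of the dimensions in [19, 20].

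The known general guarantees involve more than the class. Low Bellman rank [17] and the completeness conditions used for games [15, 18] restrict the transitions. The decision-estimation coefficient [8, 9] is defined for a class of models, and its upper and lower bounds are separated by an additional complexity term. Ito et al. [16] bound the regret against the pure maximin value in one-step matrix and bilinear games. We know of no earlier characterization in terms of the value class alone.

Several ingredients of our proof are borrowed. Importance-weighted exponential weights come from [2], and the term $v_{g_e}(x_1)$ in the loss is Zhang's optimism term [26]. Lemma 3 is a Turán-type argument of the kind used for feedback graphs [1]. The experts follow [4, 19], and regularity is close to the irreducibility of [11]. The new step is the sequence of layers $G_h$, which makes the residuals of different hypotheses telescope in (2) without closure under the Bellman operator.

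## 4 Consequences for games with linear evaluation functions

Consider a deterministic game whose only cost is its final outcome. If there are $K$ possible outcomes, then $Q^*$ takes at most $K$ values. The greedy rule can then be implemented by linear algebra, and $K$ fixes the exponent of $d$ in the number of mistakes.

**Theorem 6.** *Let $d\ge K\ge2$, and let $L$ be a known set of $K$ numbers. Consider the deterministic games with labels in $\mathbb R^d$ in which $Q^*(x,a)=\langle\theta^*,\phi(x,a)\rangle\in L$ for all $x,a$, with $\theta^*$ unknown.*

*(i) A deterministic greedy learner makes at most $\binom{d+K-1}{K-1}-1$ mistakes against any opponent. Its number of arithmetic operations per move is polynomial in this binomial coefficient and the number of actions.*

*(ii) Let $L=\{0,\frac1{K-1},\dots,1\}$. Every deterministic learner can be forced to make $\binom d{K-1}-1$ mistakes, and every randomized learner half as many in expectation. This holds with a fixed starting state, $K$ actions per state and horizon less than $d$.*

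*Proof.* (i) We use the polynomial method [3]. For $z\in\mathbb R^d$ and $u\in L$ let
$$P_{z,u}(\theta)=\prod_{u'\in L\setminus\{u\}}\big(\langle\theta,z\rangle-u'\big).$$
At any label of the game, $P_{z,u}(\theta^*)\ne0$ exactly when $\langle\theta^*,z\rangle=u$.

The learner keeps a linear space $I$ of polynomials vanishing at $\theta^*$, initially $\{0\}$. It is greedy with respect to
$$U(z)=\min\{u\in L:P_{z,u}\notin I\}\le\langle\theta^*,z\rangle .$$
After a surprise we have $\langle\theta^*,z\rangle\ge c+v_U(y)>U(z)$. The learner then adds $P_{z,U(z)}$ to $I$, which raises the dimension of $I$. As before, every mistake contains a surprise.

The space $I$ does not contain the constant 1. It lies in the space of polynomials of degree at most $K-1$, which has dimension $\binom{d+K-1}{K-1}$. Membership in $I$ is tested by Gaussian elimination.

(ii) Put $k=K-1$. There are $d$ cards, of which an unknown set $S$ of $k$ cards is the winning hand. The learner starts with cards $1,\dots,k$. It is dealt the others in order, and after each deal it discards one of the $k+1$ cards it holds. Suppose that in the end it has discarded $r$ cards of $S$. If $r=0$ the cost is 0. Otherwise the opponent chooses between the costs $r/k$ and $1/k$.

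Label each move by the indicator vector of all cards discarded up to and including that move. Among $k+1$ cards there is always one outside $S$. Backward induction therefore gives $Q^*=\langle\mathbf 1_S/k,\phi\rangle$, and the value of the starting state is 0.

Let the opponent always choose $1/k$. An episode then reveals only whether the final hand is $S$, and it is a mistake if not. The learner is searching for one of $M=\binom dk$ sets by equality tests. This takes $M-1$ failures in the worst case, and at least $(M-1)/2$ on average for uniform $S$. ∎

Thus games that are won or lost require about $d$ mistakes, and games with a draw worth half a win require about $d^2/2$. The opponent delays learning by declining to punish errors in full. His concessions hide information much as approximation errors do in [6].

Self-play, which is also discussed in [22], avoids this cost. Suppose that the moves of both players of a deterministic game of perfect information carry labels, and that their values are $\langle\theta^*,\phi\rangle$. Keep the affine space of parameters satisfying the equations found so far. Call a label *known* if its value is constant on this space. Let each player choose a move with an unknown label if there is one, and otherwise his best move.

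The argument of [25] now applies. If no unknown label is played in an episode, every move is optimal. Otherwise, all moves after the last unknown label are optimal. The cost from that move on is then its exact value, and this equation lowers the dimension of the affine space. So at most $d$ episodes contain a suboptimal move, whatever $K$ is. In the card game the opponent's two moves can be labelled by the final vector $\phi$ and by $(1,\dots,1)/k$. Self-play therefore finds the winning hand within $d+1$ episodes, whereas for fixed $K$ the lenient opponent forces $\Theta(d^{K-1})$ mistakes.

With chance moves the values no longer lie in a finite set. Theorem 1 then gives the exponent of the regret.

**Corollary 7.** *Fix $d\ge2$ and $H$. Consider the games of horizon $H$, with any number of actions, in which $Q^*=(1+\langle\theta^*,\phi\rangle)/2$ with $\theta^*$ and $\phi$ in the Euclidean unit ball of $\mathbb R^d$. The optimal worst-case regret is of order $n^{(d+1)/(d+3)}$, up to factors polylogarithmic in $n$.*

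*Proof.* Take an $\varepsilon$-star with at least two members, with parameters $\theta_i$ and labels $z_i$. The unit vectors $w_i=-z_i/|z_i|$ satisfy $\langle\theta_i-\theta_j,w_i\rangle>2\varepsilon$ for $j\ne i$. Following Dudley [7], choose $t_i\ge1$ so that $p_i=\theta_i+t_iw_i$ has norm 2. Then
$$|p_i-p_j|^2\ge4\langle\theta_i-\theta_j,\ t_iw_i-t_jw_j\rangle>16\varepsilon .$$
Packing the sphere gives $b(\varepsilon)=O(\varepsilon^{-(d-1)/2})$. Also $\ln N(\varepsilon)=O(\ln(2/\varepsilon))$. Theorem 1(i) with $\varepsilon=n^{-2/(d+3)}$ gives the upper bound.

For the lower bound let $\varepsilon\le1/4$. Choose $M=\Omega(\varepsilon^{-(d-1)/2})$ unit vectors $z_i$ with $|z_i-z_j|^2\ge8\varepsilon$ as the labels of the actions in one state. In game $i$ let $\theta^*=-z_i/2$, so that action $j$ has value $1/4+|z_i-z_j|^2/8$. The opponent may choose a Bernoulli cost with any mean up to this value. He chooses the mean $1/4$ for action $i$ and $1/4+\varepsilon$ for the others.

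We finish as in [2]. If all means were $1/4+\varepsilon$, some action $i$ would be chosen at most $n/M$ times in expectation. The relative entropy of that process with respect to game $i$ is at most $16\varepsilon^2n/(3M)$. Suppose that $M\ge\max(4,48\varepsilon^2n)$. By Pinsker's inequality, in game $i$ the learner chooses $i$ at most $n/2$ times in expectation, so $R_n\ge\varepsilon n/2$. The condition on $M$ holds when $\varepsilon$ is a sufficiently small constant multiple of $n^{-2/(d+3)}$. ∎

Three limitations should be noted. The algorithm of Table 1 is not computationally efficient in general. The necessity of small breadth is proved for bounds that are polylogarithmic in the number of actions, so a particular class of large breadth may still be learnable when there are few actions. Finally, the lower bounds need an opponent. For ordinary MDPs we have proved that small breadth and depth suffice, and it remains open which weaker condition on the class is also necessary there.
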